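\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hth}{\widehat\theta}

\title{Clustered Federated Learning from a Random Start,\\ Without Re-Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Iterative Federated Clustering Algorithm (IFCA) of Ghosh, Chung, Yin and Ramchandran on a mixture of $k$ linear models in $\R^d$, with $m$ machines holding $n$ samples each. The original guarantee needs a warm start and fresh samples in every round. We remove both requirements. From a warm start, IFCA on reused data converges geometrically to the least-squares estimators of an oracle that knows the clusters. From a small random start, for any fixed number of linearly independent models and $d^{\Omega(1)}\le n\ll d$, it succeeds with probability bounded below independently of the dimension. Outside a narrow set of values of $n$, a dimension-free number of spare models brings this probability arbitrarily close to one; $O(k^2)$ models suffice for symmetric configurations. The number of machines needed for a random start is $\min\{d,(d/n)^{3/2}\}$ up to logarithmic factors. Below this threshold no machine ever revises its first choice, under a condition that covers all models of equal norm.
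\end{abstract}

\section{Introduction}

The users of a federated system often fall into a few groups with different prediction tasks, and the server does not know who belongs where. IFCA \cite{ghosh} treats this problem with a simple loop. The server broadcasts several models, each user picks the one with the smallest local loss, and each model is updated by the users who picked it.

The convergence theorem in \cite{ghosh} rests on two hypotheses. Each initial model must lie within half the minimum separation of a true model, and each round must use fresh samples. The experiments in \cite{ghosh} satisfy neither: they reuse the data and rely on a few random restarts. A random start meets the first hypothesis with probability exponentially small in the dimension, as noted in \cite{su}, so the theorem does not explain why restarts work.

In this paper we close this gap for the linear model, for any number $k$ of clusters.
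\begin{itemize}
\item From any warm start, even one that depends on the data, IFCA without re-sampling recovers every cluster identity and converges to the oracle least-squares estimators (Theorem~\ref{thm:local}).
\item From a random start, IFCA reaches such a warm start in a bounded number of rounds. We bound the probability of this event from below by that of an explicit Gaussian event which does not depend on the dimension (Theorem~\ref{thm:global} and Corollary~\ref{cor:K}).
\item The number of machines that Theorem~\ref{thm:global} asks for is necessary for this algorithm, up to logarithmic factors (Theorem~\ref{thm:freeze}).
\end{itemize}

The difficulty is one of scale. In the first round, the choice of a machine has correlation only $\sqrt{n/d}$ with its cluster. Reusing data biases later choices, and uniform convergence bounds this bias only by $\sqrt{d/m}$, which can be polynomially larger. The choices are also discontinuous in the models, so nearby trajectories need not stay together. We show that the bias is almost symmetric under permutations of the models, and hence favors none of them. The comparison is made in total variation, where the discontinuities do little harm.

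We emphasize that these are results about IFCA itself. Methods with a separate spectral or moment phase can work with fewer machines. We do not treat the general strongly convex losses that are also studied in \cite{ghosh}.

\paragraph*{Notation} Let $[r]=\{1,\dots,r\}$, and let $\|\cdot\|$ be the Euclidean or operator norm. In a hypothesis, $x\gtrsim y$ means $x\ge cy$ for a large enough universal constant $c$. In a conclusion, $x\lesssim y$ means $x=O(y)$.

\section{Related Work}

\subsection{Clustered Federated Learning}
A method similar to IFCA was proposed independently in \cite{mansour}. The closest analysis of IFCA-type updates on reused data is by Su, Xu and Yang \cite{su}. They obtain a warm start from a separate moment descent phase, and they allow sub-Gaussian features and unequal local sample sizes. Their error bound contains a term of order $\sqrt{dk\log k/m}$, which does not decrease with $n$. Other algorithms that need no warm start appear in \cite{kong,jain}; see also \cite{mlrpoly} for mixtures of linear regressions without batches. Sinha and Chatterjee \cite{sinha} study the population dynamics for two groups and exhibit starts from which one model is never trained. The sum-of-distances form of our Assumption~\ref{asm:local} appears there for $k=2$. To our knowledge, no earlier work proves that IFCA converges from a random start in high dimension.

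\subsection{Latent Variable Problems}
Convergence from a random start is known for several problems with two symmetric components. With fresh samples, these include EM \cite{kwon} and alternating minimization \cite{cpt} for mixed regression. With reused samples, they include EM for two Gaussians \cite{wuzhou}, and gradient descent \cite{ccfm} and approximate message passing \cite{csx} for phase retrieval. For a discontinuous iteration, the closest result is Zhang's \cite{zhang}, which analyzes alternating minimization for phase retrieval with about $d^{3/2}$ measurements. With three or more Gaussian components, EM has bad local optima \cite{jin}.

We borrow several ideas. Gaussian conditioning comes from \cite{bolthausen,bayati}, and is used non-asymptotically in \cite{zhang,reeves}. Symmetry and leave-one-out arguments for random starts are used in \cite{ccfm}. Our local analysis follows the pattern of Lu and Zhou \cite{luzhou} for Lloyd's algorithm. Starting with spare centers and pruning them is an idea of \cite{dasgupta}. The mechanism behind Theorem~\ref{thm:freeze}, in which a point is held in place by its own contribution to its center, was identified for Lloyd's algorithm in \cite{silva,lederman}.

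\section{Problem Formulation}

The $m$ machines are partitioned into unknown clusters $S_1^*,\dots,S_k^*$, where $k\ge2$. Machine $i\in S_j^*$ holds $X_i\in\R^{n\times d}$ and
\[
y_i=X_i\theta_j^*+\sigma\eta_i ,
\]
where all entries of the $X_i$ and $\eta_i$ are independent standard Gaussians. Its loss is $F_i(\theta)=\|y_i-X_i\theta\|^2/n$. We write $N=mn$ and
\[
p_j=|S_j^*|/m,\qquad p=\min_jp_j,\qquad \Delta=\min_{j\ne j'}\|\theta_j^*-\theta_{j'}^*\|,\qquad \bar\theta=\sum_jp_j\theta_j^* .
\]
For $S\subseteq[m]$, the arrays $X_S,y_S,\eta_S$ stack the data of the machines in $S$. Our target is the \emph{oracle estimator} $\hth_j$, the least-squares solution on all the data of $S_j^*$.

\section{Algorithm}

IFCA maintains $K\ge k$ models $\theta_1,\dots,\theta_K$. In round $t=0,1,\dots$, every machine chooses an index $a$ minimizing $F_i(\theta_a^{(t)})$, with ties going to the smallest index. Let $S_a$ be the set of machines that choose $a$. The two update options of \cite{ghosh} take the form
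\begin{equation}\label{eq:ifca}
\theta_a^{(t+1)}=\theta_a^{(t)}+\frac{\gamma_a}{N}\sum_{i\in S_a}X_i^\top\big(y_i-X_i\theta_a^{(t)}\big).
\end{equation}
\emph{Gradient averaging} with step size $\gamma$ has $\gamma_a=2\gamma$. \emph{Model averaging}, which we always run with one local step of size $1/2$, has $\gamma_a=m/|S_a|$. A model that nobody chooses is unchanged. Every machine uses all its data in every round, both to choose and to update.

The \emph{random start} is $\theta_a^{(0)}=\theta_0+\varrho u_a$. Here $\theta_0$ is a fixed point such as the origin, the $u_a\sim\mathcal N(0,I_d/d)$ are independent, and $0<\varrho\le n^{-1/2}$. Let
\[
T=\min\{t\ge0:\ n^{2t+1}\ge d\}.
\]
If $K>k$, then at the end of round $T$ the server keeps the $k$ models chosen most often in that round. If $K=k$, the algorithm is exactly that of \cite{ghosh}.

\section{Theoretical Guarantees}

\subsection{Good Initialization}

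\begin{assumption}\label{asm:local}
We have $K=k$, and $\|\theta_j^{(0)}-\theta_j^*\|+\|\theta_{j'}^{(0)}-\theta_{j'}^*\|\le(1-2\alpha)\Delta$ for all $j\ne j'$.
\end{assumption}

This follows from the initialization condition of \cite{ghosh} with closeness parameter $\alpha$.

\begin{theorem}\label{thm:local}
Let $0<\alpha<1/2$ and $H=\alpha^{-2}(1+\sigma^2/\Delta^2)$. Suppose that $n\gtrsim H\log m$, $d\gtrsim\log m$ and $p^2mn\gtrsim Hd$. Put $\lambda=1/2$ for model averaging, and $\lambda=1-\gamma p$ for gradient averaging with $0<\gamma\le1/(p+\max_jp_j)$. With probability at least $1-m^{-10}$, simultaneously for all starts satisfying Assumption~\ref{asm:local} and all $j$ and $t$,
\[
\|\theta_j^{(t)}-\hth_j\|\le\lambda^t\Delta,\qquad \|\hth_j-\theta_j^*\|\lesssim\sigma\sqrt{\frac{d}{p_jmn}} .
\]
Moreover, every machine chooses its own cluster once $\lambda^t\le c\sqrt{n/(Hd)}$, where $c>0$ is universal.
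\end{theorem}

We prove Theorem~\ref{thm:local} in Appendix~\ref{app:local}. The error in \cite{ghosh} is $(\sigma/p)\sqrt{d/(mn')}$ plus a term exponentially small in $n'$, where $n'$ is the size of one re-sampling block. Here the limit is the oracle estimator itself. The requirement on $n$ is also linear in $1+\sigma^2/\Delta^2$ rather than quadratic. In exchange, our condition on $mn$ can be stronger than theirs by a factor $\alpha^{-2}$, and at low noise by a further factor $1/p$.

\subsection{Random Initialization}

We now let $d\to\infty$.

\begin{assumption}\label{asm:global}
The numbers $k,K,p_j,\sigma$ and the Gram matrix of $\theta_1^*-\theta_0,\dots,\theta_k^*-\theta_0$ are fixed, and these vectors are linearly independent. For a fixed $\beta>0$ we have $d^\beta\le n\le d/\log^Cd$ and $m\le d^{1/\beta}$. Here $C$ is a large enough constant that depends on the fixed quantities.
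\end{assumption}

Put $\mu_0=\theta_0$ and $\mu_t=\bar\theta$ for $t\ge1$. Define
\[
v_{t,j}=\sqrt{\sigma^2+\|\theta_j^*-\mu_t\|^2},\qquad
B_t=\sum_j\frac{p_j}{v_{t,j}}(\theta_j^*-\bar\theta)(\theta_j^*-\mu_t)^\top,\qquad
\zeta_j=B_0^\top B_1^{T-1}(\theta_j^*-\bar\theta).
\]
For independent standard Gaussian vectors $g_1,\dots,g_K$, let
\[
\Pi_K=\Prob\Big(\text{the indices }\arg\max_{a\in[K]}\ip{\zeta_j}{g_a},\ j\in[k],\text{ are distinct}\Big).
\]
This number depends only on the fixed quantities and on $T$, which is bounded. We say that a run \emph{succeeds} if, after relabeling, $\|\theta_j^{(T+1+t)}-\hth_j\|\le2^{-t}\Delta$ for all $j\in[k]$ and $t\ge0$.

\begin{theorem}\label{thm:global}
Suppose that Assumption~\ref{asm:global} holds and that
\[
m\ge m_*\log^Cd,\qquad m_*:=\min\{d,(d/n)^{3/2}\}.
\]
Run IFCA with model averaging from the random start.
\begin{enumerate}
\item[(i)] If $n^{2T-1}=o(d)$ and $d=o(n^{2T+1})$, the run succeeds with probability at least $\Pi_K-o(1)$.
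\item[(ii)] If $K=k$, then with no further condition on $n$ it succeeds with probability at least $c-o(1)$, where $c>0$ depends only on the fixed quantities. If $K=k=2$, it succeeds with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:global} in Appendices~\ref{app:global} and~\ref{app:early}. The condition in (i) only excludes the case where $d$ is comparable to an odd power of $n$. The proof shows that the first $T$ rounds perform a power iteration with gain of order $n$ per round. In round $T$, cluster $j$ then chooses the model maximizing $\ip{\zeta_j}{u_a}$.

\begin{corollary}\label{cor:K}
In the setting of Theorem~\ref{thm:global}(i), the following hold.
\begin{enumerate}
\item[(a)] We have $\Pi_k>0$. Among a fixed number $r$ of independent restarts with $K=k$ on the same data, at least one succeeds with probability at least $1-(1-\Pi_k)^r-o(1)$.
\item[(b)] There is $\chi\in[0,1)$ such that the cosine between any two of the $\zeta_j$ is at most $\chi$. As $K\to\infty$, we have $1-\Pi_K\le k^2K^{-(1-\chi)/(1+\chi)+o(1)}$.
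\item[(c)] Suppose that the clusters have equal sizes, and that the $\theta_j^*$ have equal distances from $\theta_0$ and equal pairwise distances. Then $1-\Pi_K\le k(k-1)/(2K)$.
\end{enumerate}
\end{corollary}

We prove Corollary~\ref{cor:K} in Appendix~\ref{app:cor}. The geometry in (c) is the high-dimensional limit of the synthetic experiments in \cite{ghosh}.

Let us examine the number of machines. A warm start needs only $m\gtrsim d/n$, which can be polynomially smaller than $m_*$. The gap is real.

\begin{theorem}\label{thm:freeze}
Suppose that Assumption~\ref{asm:global} holds, that $\sigma^2+\ip{\theta_j^*-\theta_0}{\theta_j^*-\bar\theta}>0$ for all $j$, and that
\[
(d/n)\log^Cd\le m\le m_*/\log^Cd .
\]
Run IFCA with model averaging from the random start, discarding no model. With probability $1-o(1)$, no machine ever changes its first choice, and $\sup_{t\ge1}\max_a\|\theta_a^{(t)}-\bar\theta\|=o(1)$.
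\end{theorem}

We prove Theorem~\ref{thm:freeze} in Appendix~\ref{app:freeze}. The sign condition holds whenever the $\theta_j^*$ are equidistant from $\theta_0$, because the inner product then equals $\frac12\sum_{j'}p_{j'}\|\theta_j^*-\theta_{j'}^*\|^2$.

\section{Conclusions and Future Work}

For linear models, IFCA needs neither re-sampling nor a warm start once there are about $\min\{d,(d/n)^{3/2}\}$ machines, and a dimension-free number of restarts suffices. Our bounds on the number of restarts or spare models can be large when the $\zeta_j$ are nearly parallel. Random starts with subpolynomial $n$, linearly dependent models, non-Gaussian features or general convex losses are not covered here.

\appendix
\section*{Appendix}
We use standard concentration bounds for Gaussian vectors and sample covariance matrices, and the VC inequality, as found in \cite{vershynin}. Constants $c>0$ may change from line to line.

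\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

There are at most $m^\ell$ sets of $\ell$ machines. By a union bound, with probability $1-m^{-12}$ every nonempty $S\subseteq[m]$ satisfies
\begin{equation}\label{eq:subsets}
\delta_S:=\Big\|\frac{[\eta_S,X_S]^\top[\eta_S,X_S]}{\ell n}-I\Big\|\lesssim\sqrt z+z,\qquad
\|X_S^\top\eta_S\|\lesssim\sqrt{\ell n(d+\ell\log m)},
\end{equation}
where $\ell=|S|$ and $z=(d+\ell\log m)/(\ell n)$. In particular $\|X_S\|^2\lesssim\ell n+d$. For the $k$ true clusters we also have, with the same probability,
\begin{equation}\label{eq:oracle}
\|X_{S_j^*}^\top X_{S_j^*}/N-p_jI\|\lesssim\sqrt{d/N},\qquad
\|\hth_j-\theta_j^*\|\lesssim\sigma\sqrt{d/(p_jN)}.
\end{equation}
By our hypotheses the last error is at most $\alpha\Delta/8$. Let $\Delta_{ja}=\|\theta_j^*-\theta_a^*\|$.

\begin{lemma}\label{lem:margin}
With probability $1-m^{-12}$, for all $j\ne a$ and $i\in S_j^*$,
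\[
F_i(\hth_a)-F_i(\hth_j)\ge\Delta_{ja}^2/4,\qquad \max_{b\in\{j,a\}}\|X_i(\hth_b-\theta_j^*)\|^2\le2n\Delta_{ja}^2 .
\]
\end{lemma}

We prove Lemma~\ref{lem:margin} in Appendix~\ref{app:margin}. The rest of the argument is deterministic. For the current models, let
\[
D=\max_j\|\theta_j-\hth_j\|,\qquad U=\max_{j\ne a}\big(\|\theta_j-\hth_j\|+\|\theta_a-\hth_a\|\big).
\]
Initially $U\le(1-7\alpha/4)\Delta$. We assume this bound and show that one round multiplies $U$ by at most $\lambda$.

\paragraph{Number of erroneous choices.} Let $S$ be the set of machines in $S_j^*$ that choose $a\ne j$, and suppose that $\ell=|S|\ge1$. Put $x=\theta_a-\theta_j^*$ and $x'=\theta_j-\theta_j^*$. Then $\|x'\|\le\Delta$ and $\|x\|-\|x'\|\ge\alpha\Delta$. Expanding $\|\sigma\eta_S-X_Sx\|^2\le\|\sigma\eta_S-X_Sx'\|^2$ gives
\[
\|x\|^2-\|x'\|^2\le\delta_S(\|x\|+\|x'\|)(\|x\|+\|x'\|+2\sigma).
\]
Thus $\delta_S\ge\alpha\Delta/(3\Delta+2\sigma)$, and so $z\ge c/H$. Since $n\gtrsim H\log m$, we obtain
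\begin{equation}\label{eq:few}
\ell n\lesssim Hd,\qquad \ell\log m\lesssim d .
\end{equation}
Let $u=\sqrt{\ell n}\,\Delta_{ja}$. By \eqref{eq:subsets}, \eqref{eq:few} and Lemma~\ref{lem:margin},
\begin{equation}\label{eq:gradS}
\|X_S^\top(y_S-X_S\hth_b)\|\lesssim\sqrt{\ell n+d}\;u+\sigma\sqrt{\ell nd},\qquad b\in\{j,a\}.
\end{equation}
We claim that $u\lesssim\sqrt{Hd}\,D$. Fix a small constant $c_0$. If $D\ge c_0\Delta_{ja}$, the claim follows from \eqref{eq:few}. Otherwise, expand $\sum_{i\in S}F_i(\theta_a)\le\sum_{i\in S}F_i(\theta_j)$ around $\hth_a$ and $\hth_j$. Lemma~\ref{lem:margin} and \eqref{eq:gradS} give
\[
u^2\lesssim D\big(\sqrt{\ell n+d}\;u+\sigma\sqrt{\ell nd}\big)+(\ell n+d)D^2 .
\]
Since $\sqrt{\ell n}\,D\le c_0u$, this reduces to $u^2\lesssim\sqrt d\,(1+\sigma/\Delta)Du+dD^2$, which proves the claim. As $u\ge\sqrt n\Delta$, there is no erroneous choice when $D\le c\Delta\sqrt{n/(Hd)}$.

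\paragraph{Contraction.} The claim, \eqref{eq:few} and \eqref{eq:gradS} yield $\|X_S^\top(y_S-X_S\theta_b)\|\lesssim HdD$ for $b\in\{j,a\}$. The sets $S_a$ and $S_a^*$ differ by at most $2k$ such sets $S$. The normal equations for $\hth_a$ and \eqref{eq:oracle} therefore give
\[
\|\theta_a^+-\hth_a\|\le|1-\gamma_ap_a|\,\|\theta_a-\hth_a\|+\gamma_a\,O\big(\sqrt{d/N}+kHd/N\big)D .
\]
Since $k\le1/p$, the $O(\cdot)$ factor is at most $p/20$.

For gradient averaging, $|1-2\gamma p_a|\le1-2\gamma p$, and so $U^+\le(1-\gamma p)U$. For model averaging, \eqref{eq:few} gives $\big||S_a|/m-p_a\big|\le p/20$. The right side above is then at most $D/4$, and so $U^+\le U/2$. Since $D\le U$, the theorem follows. \qed

\subsection{Proof of Lemma~\ref{lem:margin}}\label{app:margin}
The vector $x=\hth_a-\theta_j^*$ is independent of machine $i$ and has norm $(1\pm\frac1{16})\Delta_{ja}$. Hence, with high probability, $\|X_ix\|^2=(1\pm\frac1{10})n\|x\|^2$ and $|\ip{\eta_i}{X_ix}|\lesssim\sqrt{n\log m}\,\Delta_{ja}$. It follows that $nF_i(\hth_a)\ge\sigma^2\|\eta_i\|^2+n\Delta_{ja}^2/2$.

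Next condition on the features. Let $P$ be the projection onto the column space of $X_{S_j^*}$, written in blocks indexed by machines. The vector $X_i(\hth_j-\theta_j^*)=\sigma(P\eta)_i$ is Gaussian with covariance $\sigma^2P_{ii}\preceq\sigma^2I$, and $\operatorname{tr}P_{ii}\lesssim nd/(pN)$. Its squared norm is therefore $O(\sigma^2(nd/(pN)+\log m))\le n\Delta^2/8$.

Given $\eta_i$, the variable $\ip{\eta_i}{(P\eta)_i}$ is Gaussian with mean $q=\eta_i^\top P_{ii}\eta_i$ and variance $\eta_i^\top(P_{ii}-P_{ii}^2)\eta_i\le q$. So it is at least $q-O(\sqrt{q\log m})\ge-O(\log m)$. This gives $nF_i(\hth_j)\le\sigma^2\|\eta_i\|^2+n\Delta^2/4$. A union bound over $i$ and $a$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

From now on constants may depend on the fixed quantities of Assumption~\ref{asm:global}, and $O(\cdot)$ and $o(\cdot)$ hold in probability. We write $x\prec y$, or $x=\tO(y)$, if $|x|\le y\log^{C'}d$ with probability $1-o(1)$, where $C'$ \emph{does not depend on $C$}. The argument has boundedly many steps, and $C$ is chosen last.

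Replacing $y_i$ by $y_i-X_i\bar\theta$, we assume that $\bar\theta=0$. Put
\[
s_t=n^t\sqrt{n/d},\qquad\varepsilon=\sqrt{d/m},\qquad\nu=\sqrt{(d+m)/N}.
\]
Passing to a subsequence, we assume that $T$ is constant and that each $s_t$ converges in $[0,\infty]$.

Let $V_*$ be the span of $\theta_0$ and the $\theta_j^*$. Let $x_a^{(t)}$ and $g_a$ be the projections of $\theta_a^{(t)}$ and $\sqrt d\,u_a$ on $V_*$, and let $\bar x^{(t)}$ and $\bar g$ be their averages over $a$. The $g_a$ are independent standard Gaussians on $V_*$. Put $B^{(0)}=I$ and $B^{(t)}=B_1^{t-1}B_0$ for $t\ge1$. For $h\in\R^K$, let $\Psi_a(h)$ be the probability that $a$ is the largest coordinate of $Z+h$, where $Z\sim\mathcal N(0,I_K)$.

\begin{lemma}\label{lem:early}
Suppose that Assumption~\ref{asm:global} holds, $N\ge d\log^Cd$ and $s_t=O(1)$. Suppose also that either $t=0$ or $\varepsilon\le\log^{-C/4}d$. Then the fraction of $S_j^*$ that chooses $a$ in round $t$ is $\Psi_a(h_j)+o(s_t)$, where
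\[
h_{j,a}=c_ts_t\ip{B^{(t)}(g_a-\bar g)}{\theta_j^*-\mu_t}/v_{t,j}.
\]
If $s_t\to0$, then $x_a^{(t+1)}-\bar x^{(t+1)}=c_t's_tB^{(t+1)}(g_a-\bar g)+o(s_t)$. Here $c_t$ and $c_t'$ are positive constants.
\end{lemma}

We prove Lemma~\ref{lem:early} in Appendix~\ref{app:early}.

\paragraph{A uniform bound.} Bernstein's inequality, a net of the sphere and a union bound over the $2^m$ sign vectors give
\begin{equation}\label{eq:uniform}
\sup_{\omega\in[-1,1]^m}\Big\|\frac1N\sum_i\omega_i\big([\eta_i,X_i]^\top[\eta_i,X_i]-nI\big)\Big\|\lesssim\nu .
\end{equation}
Call the average of the true parameters over $S_a$ the \emph{centroid} of $S_a$. By \eqref{eq:uniform}, if $|S_a|\ge cm$ and $\|\theta_a\|=O(1)$, then the updated model is within $O(\nu)$ of this centroid.

\paragraph{The vectors $\zeta_j$.} Let $E$ be the span of the $\theta_j^*$. The matrix $B_1$ is positive definite on $E$. Also $B_0^\top$ is injective on $E$: by linear independence of the $\theta_j^*-\theta_0$, the equation $B_0^\top u=0$ forces $\ip{\theta_j^*}{u}=0$ for all $j$. Hence the only linear relation among the $\zeta_j$ is $\sum_jp_j\zeta_j=0$. In particular they are nonzero, and no two point in the same direction. This holds for every value of $T\ge1$.

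\paragraph{Part (i).} Here $s:=s_{T-1}\to0$ and $s_T\to\infty$, so $1/n=o(s)$. If $m\ge d\log^{C/2}d$, then $\varepsilon\le\log^{-C/4}d$ and $\nu^2\le2/n$. Otherwise $m_*=(d/n)^{3/2}\le d/\log^{C/2}d$, which gives $s_1\to\infty$, $T=1$ and $d/N=o(s_0)$. In both cases $\nu^2=o(s)$, and Lemma~\ref{lem:early} applies to round $T-1$.

In that round each model receives a fraction $1/K+O(s)$ of each cluster. The centroids are $O(s)$, so $\|\theta_a^{(T)}\|=O(s+\nu)$. For $\theta=\theta_a^{(T)}$, \eqref{eq:uniform} gives
\[
\frac1m\sum_j\sum_{i\in S_j^*}\big|F_i(\theta)-F_i(0)+2\ip{\theta_j^*}{\theta}\big|\lesssim\nu\|\theta\|+\|\theta\|^2=o(s).
\]
By Lemma~\ref{lem:early}, $\ip{\theta_j^*}{\theta_a^{(T)}-\theta_{a'}^{(T)}}=c_{T-1}'s\ip{\zeta_j}{g_a-g_{a'}}+o(s)$. The maximizer $a(j)$ of $\ip{\zeta_j}{g_a}$ is almost surely unique. By Markov's inequality, all but $o(m)$ machines of $S_j^*$ choose $a(j)$ in round $T$.

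If the $a(j)$ are distinct, they are the $k$ retained models, and $\theta_{a(j)}^{(T+1)}=\theta_j^*+o(1)$. Theorem~\ref{thm:local} holds for all starts at once, so the run succeeds.

\paragraph{Part (ii).} At the point $g_a=\zeta_a/\|\zeta_a\|$, $a\in[k]$, the index $j$ is the unique maximizer of $\ip{\zeta_j}{g_a}$. This persists on an open cone, so $\Pi_k>0$. For $k=2$ the two $\zeta_j$ point in opposite directions, so $\Pi_2=1$. This settles the subsequences covered by (i).

On any other subsequence, $s_t$ has a finite positive limit for some $1\le t\le T$. The case analysis above then forces $m\ge d\log^{C/2}d$, so Lemma~\ref{lem:early} applies to round $t$. Consider the cone above with $t$ in place of $T$. For an open set of $g$ far out in this cone, $\Psi_j(h_j)$ is so close to one that the centroid of $S_j$ is within $\Delta/8$ of $\theta_j^*$ for each $j$. This has positive probability, and Theorem~\ref{thm:local} applies. Thus no admissible sequence has success probability tending to zero, which gives the constant $c$.

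For $k=2$, almost surely $\Psi_1(h_1)-\frac12$ and $\Psi_1(h_2)-\frac12$ have strictly opposite signs. The limiting centroids are then distinct points of the segment $[\theta_1^*,\theta_2^*]$. After relabeling, Assumption~\ref{asm:local} holds with limiting probability tending to one as $\alpha\to0$. \qed

\section{Proof of Lemma~\ref{lem:early}}\label{app:early}

\paragraph{Coordinates.} We build an orthonormal basis whose span contains the iterates. The \emph{initial} basis consists of a formal vector $e_0$ with $X_ie_0:=\eta_i$, a basis of $V_*$, and vectors $e_1,\dots,e_K$ obtained from $u_1,\dots,u_K$ by Gram--Schmidt against $V_*$. Then $\|u_a-e_a\|\prec d^{-1/2}$. Each round adds a block of \emph{new} basis vectors, and their total number is bounded.

We identify vectors with their coordinates. A machine in $S_j^*$ is described by $j$ and by the matrix $\Xi$ whose columns $\xi_l\in\R^n$ are the images of the basis vectors under $X_i$. Put
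\[
b=\sigma e_0+\theta_j^*,\qquad b_t=b-\mu_t,\qquad M=(\Xi^\top\Xi-nI)/\sqrt n .
\]
Then $y=\Xi b$ and $\|b_t\|=v_{t,j}$. Let $I_a$ indicate that the machine chooses $a$. Let $\Eh$ denote the average over machines, and put $\pi_a=\Eh I_a$. We add a round index to these symbols when needed.

Let $U_K$ be a $K\times(K-1)$ matrix whose columns form an orthonormal basis of $\mathbf 1^\perp$. The \emph{queries} of round $t$ are the following $\R^n$-valued functions of $j$ and the existing columns:
\begin{enumerate}
\item[(q1)] $\xi_l/\sqrt n$ for each $l\ne0$ not queried before, and also $y/\sqrt n$ if $t=0$;
\item[(q2)] the $K-1$ columns of $[I_a\Xi(b-\theta_a)]_{a\in[K]}\,U_K/\sqrt n$;
\item[(q3)] $\sum_aI_a\Xi\big(\theta_a-\frac1K\sum_{a'}\theta_{a'}\big)/(\rho_t\sqrt n)$, where the scale $\rho_t$ is defined below.
\end{enumerate}
Let $\phi$ be the matrix of all queries so far, and let $\Phi$ stack it over the machines. We choose an orthonormal basis $O$ for the columns of $\Phi$, extending the basis of the previous round. Each new column $o$ of $O$ gives one new basis vector, namely $X^\top o$ orthonormalized against the earlier ones, where $X=X_{[m]}$.

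Each residual $I_a\Xi(b-\theta_a)$ is a linear combination of queries. So the next iterates lie in the enlarged span, and with the coordinate $e_0$ omitted,
\begin{equation}\label{eq:update}
\theta_a^{(t+1)}=\pi_a^{-1}\Big(\Eh[I_a\theta_j^*]+n^{-1/2}\,\Eh[I_aM(b-\theta_a)]\Big).
\end{equation}

\paragraph{Symmetry.} A permutation $\pi$ of $[K]$, with matrix $P_\pi$, acts on coordinates by a block diagonal orthogonal matrix $J_\pi$. It fixes $e_0$ and $V_*$, and sends $e_a$ to $e_{\pi(a)}$. On the new vectors from (q1) it acts as on the columns that were queried, fixing the vector from $y$. On those from (q2) it acts by $U_K^\top P_\pi U_K$. It fixes the vector from (q3).

Call a family $(\theta_a)$ \emph{equivariant} if $J_\pi\theta_a=\theta_{\pi(a)}$ for all $\pi$ and $a$. Let $(\theta_a^\circ)$ be the orthogonal projection of the models of round $t$ onto the equivariant families. We can write
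\[
\theta_a^\circ=c^\circ+\rho_tu_a^\circ,\qquad \ip{u_a^\circ}{u_{a'}^\circ}=\mathbf 1\{a=a'\}-1/K,
\]
where $c^\circ$ is fixed by every $J_\pi$ and the $u_a^\circ$ are orthogonal to all fixed vectors. This defines $\rho_t$, which the induction below shows to be positive. Let $I_a^\circ$ and $\phi^\circ$ be the choices and queries computed from the $\theta_a^\circ$. Apart from ties, $\phi^\circ(\Xi J_\pi^\top)=\phi^\circ(\Xi)J_\pi^\top$, where we identify each query with its new basis vector.

We now specify $O$. Let $\Sigma=\Phi^\top\Phi/m$, and let $\Sigma^\circ$ be the average of $J_\pi\Sigma J_\pi^\top$ over $\pi$. Write $\Sigma^\circ=\Lambda^\circ\Lambda^{\circ\top}$, where $\Lambda^\circ$ is block lower triangular with positive definite diagonal blocks. This factor is unique, so it commutes with every $J_\pi$. Let $W$ be the Cholesky factor of $(\Lambda^\circ)^{-1}\Sigma(\Lambda^\circ)^{-\top}$, and set
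\[
\Lambda=\Lambda^\circ W,\qquad O=\Phi\Lambda^{-\top}/\sqrt m .
\]
Later rounds leave the earlier blocks unchanged. If $\Sigma$ is singular, we instead take any orthonormal extension of the right size whose span contains the queries.

\paragraph{Reference laws.} Let $\Gamma$ be the standard Gaussian law of $\Xi$, and let $\mathcal G=\{\max_{l,l'}|M_{ll'}|\le\log d\}$. A quantity is \emph{negligible} if it is smaller than every power of $1/d$; we omit such terms. A \emph{reference law} $Q$ consists of one law $Q_j$ of $\Xi$ for each cluster, with three properties:
\begin{itemize}
\item $Q_j$ is invariant under every map $\Xi\mapsto\Xi J_\pi^\top$;
\item its density relative to $\Gamma$ is $1+\tO(\sqrt\varepsilon)$ on $\mathcal G$;
\item $\E_{Q_j}[(1+\|M\|^2)\mathbf 1_{\mathcal G^c}]$ is negligible.
\end{itemize}
The law $\Gamma$ is itself a reference law. In $\E_Q$ and $\E_\Gamma$, the cluster $j$ is drawn with probability $p_j$.

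A \emph{test function} is $\mathbf 1\{M\in\mathcal H\}$ or $\mathbf 1\{M\in\mathcal H\}M_{ll'}$, where $\mathcal H$ is an intersection of at most $2K$ halfspaces. The \emph{discrepancy} of $Q$ is the largest difference, over $j$ and test functions, between the average over $S_j^*$ and the mean under $Q_j$. Given $j$, each $I_a$ is the indicator of an intersection of $K-1$ halfspaces in $M$.

\begin{lemma}\label{lem:rep}
There is a matrix $G$ with $N$ rows and independent standard Gaussian entries such that the stacked initial columns equal those of $G$, and the stacked new columns equal those of $G$ plus $OR^\top$. Here $R$ is lower triangular and $\|R-\sqrt d\,I\|\prec1$. The law $\Gamma$ has discrepancy $\tO(m^{-1/2})$ for the initial columns. If $\varepsilon\le1$, it has discrepancy $\tO(\varepsilon)$ for all columns.
\end{lemma}

We prove Lemma~\ref{lem:rep} in Appendix~\ref{app:rep}.

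\paragraph{Induction hypotheses.} Call round $t$ \emph{quiet} if $s_t\le\varepsilon/\sqrt n$. The quiet rounds come first. After them the signal is strong enough for $\Gamma$ to serve as the reference law. For a pair $a\ne a'$, let $w_t=(u_{t,a}^\circ-u_{t,a'}^\circ)/\sqrt2$, which is a unit vector. Let $P_{\rm new}$ be the projection on the new coordinates, and let $\bar e=\frac1K\sum_ae_a$. As long as $s_t=O(1)$, we show the following.
\begin{enumerate}
\item[(H1)] $\|\theta_a-\mu_t\|\prec\rho_t$ and $\|\theta_a-\theta_a^\circ\|\prec\rho_ts_t/\sqrt n$. Also $\rho_0\sim\varrho$, and $\sqrt n\rho_t$ tends to a positive constant for $t\ge1$.
\item[(H2)] The columns present at the start of round $t$ have a reference law with discrepancy $\tau_t$, where $\tau_0\prec m^{-1/2}$ and $\tau_t\prec s_t/\sqrt n$ for $t\ge1$.
\item[(H3)] If all rounds before $t$ are quiet, then $\|u_a^\circ-(e_a-\bar e)\|\prec\varepsilon$ and $\|P_{\rm new}\theta_a^\circ\|\prec\rho_t\varepsilon$. Moreover, $\varepsilon\prec\|w_q-w_{q'}\|$ for $1\le q<q'\le t$ and every pair $a\ne a'$.
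\end{enumerate}
These hold at $t=0$, because the family $\theta_0+\varrho e_a$ is equivariant. In all cases $\tau_t=o(s_t)$.

Define the \emph{scores} $Y_a=-\|\Xi(b-\theta_a)\|^2/(2\rho_t\sqrt n\,v_{t,j})$, centered to have sum zero. Define $Y^\circ$ in the same way from the $\theta_a^\circ$. A machine chooses the model with the largest score. Let $z_a=\sqrt n(x_a-\bar x)/\rho_t$.

\begin{lemma}\label{lem:score}
Suppose that (H1) holds and $s_t=O(1)$. On $\mathcal G$,
\begin{equation}\label{eq:scores}
Y_a=Y_a^\circ+\frac{\ip{z_a}{b_t}}{v_{t,j}}+\tO\Big(\frac{s_t}{\sqrt n}\Big),\qquad
Y_a^\circ=\frac{\ip{\Xi u_a^\circ}{\Xi b_t}}{\sqrt n\,v_{t,j}}+\tO\Big(\frac1{\sqrt n}\Big).
\end{equation}
Let $Q=\Gamma$, or let $Q$ be any reference law and $\varepsilon\le\log^{-C/4}d$. Then, uniformly over Borel sets $\mathcal B$ and up to a negligible term, $Q_j(Y^\circ\in\mathcal B)$ is $1+o(1)$ times the standard Gaussian measure of $\mathcal B$ in $\mathbf 1^\perp$.
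\end{lemma}

\begin{lemma}\label{lem:gram}
Suppose that $\varepsilon\le\log^{-C/4}d$, that round $t$ is quiet, and that (H1) and (H3) hold up to round $t$. For the queries of rounds $0,\dots,t$, we have $\varepsilon\prec\lambda_{\min}(\E_\Gamma\phi^{\circ\top}\phi^\circ)$.
\end{lemma}

We prove these in Appendices~\ref{app:score} and~\ref{app:gram}. Now assume (H1)--(H3) up to round $t$.

\paragraph{The choices and the signal.} By Lemma~\ref{lem:score}, perturbing $Y^\circ$ by at most $\delta$ changes the choice with probability $O(\delta)$. In particular $Q_j(I_a\ne I_a^\circ)\prec s_t$. For any reference law $Q$ with discrepancy $\tau$, it follows that on the coordinates that $Q$ covers,
\begin{equation}\label{eq:replace}
\Eh[I_aM(b-\theta_a)]=\E_Q[I_a^\circ M(b-\theta_a^\circ)]+\tO(s_t+\tau).
\end{equation}
The expectations on the right form an equivariant family.

Take $Q$ from (H2), and let $h_a'=\ip{z_a}{b_t}/v_{t,j}$. By invariance, $Q_j(I_a^\circ=1)=1/K=\Psi_a(0)$. The sets of score vectors that enter or leave the cell of $a$ when $h'$ is added have Gaussian measure $O(\|h'\|)$. Applying Lemma~\ref{lem:score} to these two sets shows that the fraction of $S_j^*$ choosing $a$ is
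\[
\Psi_a(h')+o(\|h'\|+s_t).
\]
At $t=0$ we have $z_a=s_0(g_a-\bar g)(1+o(1))$. Suppose inductively that $z_a=c_ts_tB^{(t)}(g_a-\bar g)+o(s_t)$. This gives the first assertion of Lemma~\ref{lem:early}.

Let $\kappa=\E\max_aZ_a>0$. Since $\partial_{a'}\Psi_a(0)=\E[Z_{a'}\mathbf 1\{Z_a\text{ is largest}\}]$, for $h\perp\mathbf 1$ we have
\[
\Psi_a(h)=\frac1K+\frac{\kappa h_a}{K-1}+O(\|h\|^2).
\]
Suppose that $s_t\to0$, and project \eqref{eq:update} on $V_*$. All members of an equivariant family have the same projection there. By \eqref{eq:replace}, the second term of \eqref{eq:update} therefore varies with $a$ by only $\tO(s_t/\sqrt n)$. Since $\sum_jp_j\theta_j^*=0$, the first term gives
\[
x_a^{(t+1)}-\bar x^{(t+1)}=\frac{K\kappa}{K-1}B_tz_a+o(s_t).
\]
This is the second assertion. Together with (H1) at $t+1$, it also gives the form of $z_a$ at $t+1$.

It remains to prove (H1)--(H3) at $t+1$ when $s_{t+1}=O(1)$ and $\varepsilon\le\log^{-C/4}d$. Note that $s_t=O(1/n)$ in this case.

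\paragraph{Proof of (H2).} If round $t$ is not quiet, then $\varepsilon<s_{t+1}/\sqrt n$, and we take $\Gamma$. Suppose that it is quiet. Put
\[
A=R\Lambda^{-1}/\sqrt m,\qquad A^\circ=\varepsilon(\Lambda^\circ)^{-1}.
\]
By Lemma~\ref{lem:rep}, each machine's matrix is generated from its own $n$ rows of $G$, block by block, by the recursion $\Xi_{\rm new}=G_{\rm new}+\phi(\Xi)A^\top$. Freeze all coefficients and models at their realized values. Let $P_j$ be the law that this recursion produces from a fresh Gaussian matrix with $n$ rows. Let $Q_j$ be the law produced by
\begin{equation}\label{eq:Q}
\Xi_{\rm new}=G_{\rm new}+\phi^\circ(\Xi)A^{\circ\top}.
\end{equation}
We show that $Q$ is a reference law with discrepancy $\tO(s_t)$. It is invariant because $A^\circ$ commutes with every $J_\pi$. On the columns present at the start of round $t$, it coincides with the law built in the previous round, or with $\Gamma$ if $t=0$. The queries depend only on those columns.

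\emph{Conditioning of $\Sigma$.} Let $\Sigma^Q=\E_Q\phi^{\circ\top}\phi^\circ$. The entries of $\phi^\top\phi$ are combinations of test functions with coefficients $\tO(1)$. So (H1), (H2) and Lemma~\ref{lem:score} give
\[
\|\Sigma-\Sigma^Q\|\prec s_t,\qquad \E_Q\|\phi-\phi^\circ\|\prec s_t .
\]
As $\Sigma^Q$ commutes with every $J_\pi$, also $\|\Sigma-\Sigma^\circ\|\prec s_t$. Lemma~\ref{lem:gram} and the density bound give $\varepsilon\prec\lambda_{\min}(\Sigma^Q)$. Since $s_t\le\varepsilon/\sqrt n$, the same bound holds for $\Sigma$ and $\Sigma^\circ$, and $\Sigma^Q\preceq2\Sigma$.

It follows that $\|WW^\top-I\|\prec s_t/\varepsilon$. The Cholesky factor is smooth near $I$, so $\|W-I\|\prec s_t/\varepsilon$. Using $m^{-1/2}\le s_0$, we obtain
\begin{equation}\label{eq:A}
\|A\|+\|A^\circ\|\prec\sqrt\varepsilon,\qquad
\|(A-A^\circ)\Lambda\|=\|R/\sqrt m-\varepsilon W\|\prec s_t .
\end{equation}

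\emph{Tails and density.} In either recursion, the shift of column $l$ is $\Xi x_l/\sqrt n$, where $x_l$ is supported on earlier blocks and $\|x_l\|\prec\sqrt\varepsilon$. Hence $\|M(\Xi)-M(G)\|\prec\sqrt\varepsilon\,\|G\|^2/n$. This proves the tail condition for both $P_j$ and $Q_j$, and shows that every actual machine lies in $\mathcal G$. The logarithm of the density of $Q_j$ is
\[
\sum_l\big(x_l^\top M_{\cdot l}-\|\Xi x_l\|^2/(2n)\big),
\]
which is $\tO(\sqrt\varepsilon)$ on $\mathcal G$. So $Q$ is a reference law.

\emph{Total variation.} Given the earlier blocks, the next block is a shifted standard Gaussian under both laws. Two such Gaussians differ in total variation by at most the distance between their means. Coupling block by block and using \eqref{eq:A} and $\Sigma^Q\preceq2\Sigma$, we find
\begin{align*}
\mathrm{TV}(P_j,Q_j)&\lesssim\E_Q\|\phi A^\top-\phi^\circ A^{\circ\top}\|\\
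&\lesssim\|A\|\,\E_Q\|\phi-\phi^\circ\|+\|(A-A^\circ)\Lambda\|\prec s_t .
\end{align*}

\emph{Sampling error.} We use the following bound \cite[Theorem 2.2]{gj}. A class of sets given by a fixed Boolean formula in $q$ polynomial inequalities of degree at most $r$, with $\ell$ real parameters, has VC dimension at most $2\ell\log_2(8erq)$.

The recursion has boundedly many real coefficients. Once the machine's choices in all rounds are specified, $M$ is a polynomial of bounded degree in these coefficients and $G$. Hence the sets $\{G:M\in\mathcal H\}$, over all coefficients and all intersections $\mathcal H$ of $2K+1$ halfspaces, have bounded VC dimension. Their frequencies in $S_j^*$ are uniformly within $\tO(m^{-1/2})$ of their probabilities. This applies in particular to the realized coefficients. Integrating over the level sets of $M_{ll'}$, truncated at $\pm\log d$, extends the bound to all test functions. We conclude that
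\begin{equation}\label{eq:tau}
\tau_{t+1}\prec s_t\qquad\text{when round $t$ is quiet.}
\end{equation}

\paragraph{Proof of (H1).} By \eqref{eq:update} and \eqref{eq:replace}, the new models have norm $\tO(n^{-1/2})$. They are within $\tO(s_t+\tau_{t+1}/\sqrt n)=\tO(s_t)$ of an equivariant family. It remains to find $\rho_{t+1}$.

By reflection symmetry of $\Gamma$, the vector $\E_\Gamma[I_a^\circ M(b-\theta_a^\circ)]$ lies in the span of $e_0$, $V_*$, $c^\circ$ and the $u_{a'}^\circ$. By equivariance it equals a fixed vector plus $\kappa_tu_a^\circ$ for a scalar $\kappa_t$. Taking the inner product with $u_a^\circ$ and using Lemma~\ref{lem:score} gives $\kappa_t\to\kappa\sum_jp_jv_{t,j}/(K-1)$. Now \eqref{eq:update}, and \eqref{eq:replace} with $Q=\Gamma$, give
\begin{equation}\label{eq:radius}
\sqrt n\,\rho_{t+1}u_{t+1,a}^\circ=K\kappa_tu_{t,a}^\circ+\tO(\varepsilon+s_t).
\end{equation}
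The centroid does not contribute here, since $u_{t+1,a}^\circ\perp V_*$. So $\sqrt n\rho_{t+1}$ tends to a positive constant, and (H1) follows.

\paragraph{Proof of (H3).} Let round $t$ be quiet. The first bound follows from \eqref{eq:radius}.

Let $\check\theta_a=\theta_a^\circ-P_{\rm new}\theta_a^\circ$, and let $\check I_a$ be the corresponding choices. They depend only on the initial columns. By (H3) at time $t$, this truncation changes the scores by $\tO(\varepsilon)$ on $\mathcal G$. Therefore
\begin{equation}\label{eq:trunc}
\E_\Gamma\big\|I_a^\circ M(b-\theta_a^\circ)-\check I_aM(b-\check\theta_a)\big\|\prec\varepsilon .
\end{equation}
The new coordinates of $\E_\Gamma[\check I_aM(b-\check\theta_a)]$ vanish by independence. With \eqref{eq:update} and \eqref{eq:replace}, this proves the second bound.

For the separation, we show that $w_t$ drifts steadily in one direction. Let $t\ge1$, fix $a\ne a'$, and put
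\[
r_t=I_a^\circ(b-\theta_a^\circ)-I_{a'}^\circ(b-\theta_{a'}^\circ),\qquad\psi_t=\Xi r_t/\sqrt n .
\]
Define $\check r_t$ and $\check\psi_t$ in the same way from the truncated models. By (q2), $\psi_1=\phi^\circ\omega$ for a coefficient vector $\omega$ of norm $\sqrt2$. Let $f=\Lambda^{\circ\top}\omega$, regarded as a vector in the new coordinates. It does not depend on $t$, and $\|f\|\prec1$.

By \eqref{eq:Q}, we have $\Xi f=Gf+\varepsilon\psi_1$ under $Q$. The vector $Gf$ is independent of the initial columns, so
\[
\E_Q[f^\top M\check r_t]=\varepsilon\,\E_Q\ip{\psi_1}{\check\psi_t}=\varepsilon(c_*+o(1)),\qquad c_*=\frac2K\sum_jp_jv_{1,j}^2 .
\]
The last step uses \eqref{eq:scores} and (H3). They show that the choices in $\psi_1$ and $\check\psi_t$ agree except with probability $\tO(\varepsilon+n^{-1/2})$.

Under $\Gamma$ we have $\E_\Gamma[f^\top M\check r_t]=0$ and $\E_\Gamma[f^\top Mr_t]=\sqrt2\kappa_t\ip{w_t}{f}$. By \eqref{eq:trunc} and the density bound, the means of $f^\top M(r_t-\check r_t)$ under $Q$ and $\Gamma$ differ by $\tO(\varepsilon^{3/2})=o(\varepsilon)$. Combining these facts with \eqref{eq:update}, \eqref{eq:replace} and \eqref{eq:tau} gives
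\[
\sqrt{2n}\,\rho_{t+1}\ip{w_{t+1}}{f}=K\big(\sqrt2\kappa_t\ip{w_t}{f}+\varepsilon(c_*+o(1))\big).
\]
By \eqref{eq:radius}, $\sqrt n\rho_{t+1}=K\kappa_t+\tO(\varepsilon)$. Also $\ip{w_t}{f}\prec\varepsilon$. Hence $\ip{w_{t+1}-w_t}{f}\ge c\varepsilon$. The same inequality was obtained in the earlier quiet rounds from round $1$ on. Summing these inequalities proves the separation and completes the induction. \qed

\subsection{Proof of Lemma~\ref{lem:rep}}\label{app:rep}
Let $V\subset\R^d$ be the span of the basis vectors so far, and let $L\subset\R^N$ be the span of the columns of $O$ used so far. We maintain two properties: $X^\top L\subseteq V$, and given everything revealed, $P_{L^\perp}XP_{V^\perp}$ is standard Gaussian on $L^\perp\otimes V^\perp$. Both hold initially, with $L=\{0\}$.

The next column $o$ is determined by what has been revealed. Put $L'=L+\R o$. The vector $h=P_{V^\perp}X^\top o$ is standard Gaussian on $V^\perp$ and independent of $P_{L'^\perp}XP_{V^\perp}$. The new basis vector is $v=h/\|h\|$, and
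\[
Xv=\|h\|\,o+P_{L'^\perp}Xv .
\]
The last term is standard Gaussian on $L'^\perp$, and revealing it preserves both properties. Adding to it an independent standard Gaussian on $L'$ defines the next column of $G$. This gives the representation, because $\|h\|=\sqrt d+\tO(1)$ and the added coefficients are $\tO(1)$.

For the initial columns, the discrepancy bound is the VC inequality for polyhedra of bounded dimension. For all columns, regard the basis vectors as $O(d)$ free parameters. The bound of \cite{gj} gives VC dimension $O(d)$, and hence deviation $\tO(\varepsilon)$ for test functions truncated at $\pm\log d$. Every machine's block of $G$ lies in $\mathcal G$, and $\Eh\|\Xi-G\|_F^2=\|R\|_F^2/m\lesssim\varepsilon^2$. So the truncation costs at most $\Eh\|M(\Xi)-M(G)\|\lesssim\varepsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:score}}\label{app:score}
Write $v=v_{t,j}$, $\rho=\rho_t$ and $\delta_a=\theta_a-\theta_a^\circ$. Before centering,
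\[
Y_a-Y_a^\circ=\delta_a^\top(\sqrt n\,I+M)(b-\theta_a^\circ-\delta_a/2)/(\rho v).
\]
The projection of $\delta_a$ on $V_*$ is $x_a-\bar x$, and $b-\theta_a^\circ-\delta_a/2=b_t+\tO(n^{-1/2})$. With (H1), this gives the first formula.

Put $r=\Xi(b-c^\circ)$. Up to a term common to all $a$,
\[
Y_a^\circ=\big(\ip{\Xi u_a^\circ}{r}-\rho\|\Xi u_a^\circ\|^2/2\big)/(\sqrt n\,v).
\]
The $u_a^\circ$ have equal norms and are orthogonal to $b$, $c^\circ$ and $\mu_t$. This gives the second formula.

Under $\Gamma$, condition on $r$ and on the components of the $\Xi u_a^\circ$ orthogonal to $r$. The vector with entries $Z_a'=\ip{\Xi u_a^\circ}{r}/\|r\|$ is then standard Gaussian on $\mathbf 1^\perp$. Outside a negligible event, $Y^\circ$ is the centered version of
\[
(1+\tO(n^{-1/2}))Z_a'-\tO(1/n)Z_a'^2+\tO(n^{-1/2}),
\]
with coefficients fixed by the conditioning. On the ball of radius $\log d$, this map is within $\tO(n^{-1/2})$ of the identity in $C^1$ norm. A change of variables proves the last assertion for $\Gamma$. The density bound transfers it to $Q_j$. \qed

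\subsection{Proof of Lemma~\ref{lem:gram}}\label{app:gram}
Let $F$ be a combination of the columns of $\phi^\circ$ with a unit coefficient vector. Its part from (q2) and (q3) is
\[
n^{-1/2}\sum_{q\le t}\sum_aI_{q,a}^\circ\,\Xi\big(\omega_{q,a}(b-\theta_{q,a}^\circ)+\omega_q'u_{q,a}^\circ\big),\qquad\sum_a\omega_{q,a}=0 .
\]
The queries (q1) have norms bounded below in $L^2(\Gamma)$, and they are orthogonal because $\bar\theta=0$. If all the $\omega_{q,a}$ and $\omega_q'$ are below a small constant, then $\E_\Gamma\|F\|^2\ge c$, and we are done. Otherwise there are a round $q$ and a pair $a\ne a'$ with $|\omega_{q,a}-\omega_{q,a'}|+|\omega_q'|\ge c$. We detect the resulting jump of $F$.

Fix a cluster $j$. Let $P_\pm$ be the projections on the $\pm1$ eigenspaces of the transposition of $a$ and $a'$. With $\widetilde\Xi$ an independent copy of $\Xi$, put
\[
\Xi'=\Xi P_++(\cos\vartheta\,\Xi+\sin\vartheta\,\widetilde\Xi)P_-,\qquad\vartheta=\varepsilon/\log^{C''}d ,
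\]
where $C''$ is a large constant that does not depend on $C$. Then $\Xi'$ also has law $\Gamma$.

For each round $l\le t$, let $y_l'=\Xi(b-(\theta_{l,a}^\circ+\theta_{l,a'}^\circ)/2)$ and $Z_l=\ip{\Xi w_l}{y_l'}/\|y_l'\|$. On $\mathcal G$ we have $Y_{l,a}^\circ-Y_{l,a'}^\circ=(\sqrt2+o(1))Z_l$. The $y_l'$ depend only on $\Xi P_+$, while $w_l=P_-w_l$. Given $\Xi P_+$, the $Z_l$ are therefore jointly Gaussian with unit variances, and
\[
\operatorname{corr}(Z_l,Z_q)=\ip{w_l}{w_q}\cos\angle(y_l',y_q').
\]
For $l\ne q$, the conditional standard deviation of $Z_l$ given $Z_q$ is at least $\varepsilon/\log^{O(1)}d$. When $l,q\ge1$, this follows from (H3). When one of them is $0$, it holds outside a negligible event because $b_0$ and $b_1$ are linearly independent. Indeed, $\theta_j^*$ is a nonzero vector of $E$, and $\theta_j^*-\theta_0\notin E$.

On passing from $\Xi$ to $\Xi'$, the variable $Z_q$ changes sign with probability $\vartheta/\pi$. Up to a negligible event, a sign change of $Z_l$ requires $|Z_l|\le\vartheta\log d$. So for a large constant $c_1$, with conditional probability at least $c\vartheta$, the variable $Z_q$ changes sign, no other $Z_l$ does, and all $|Z_l|\le c_1$.

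To keep the other models out of contention, consider the event
\[
\ip{(\xi_a+\xi_{a'})/2-\xi_{a''}}{\Xi b_l}\ge2c_1\sqrt n\,v_{l,j}\qquad\text{for }l\in\{0,1\},\ a''\notin\{a,a'\},
\]
where $\xi_a=\Xi e_a$. This event depends only on $\Xi P_+$. Its probability is bounded below, again because $b_0$ and $b_1$ are linearly independent. By \eqref{eq:scores} and (H3), on the intersection of the two events every round chooses $a$ or $a'$, and only the choice in round $q$ changes. There,
\[
F(\Xi)-F(\Xi')=\pm n^{-1/2}\,\Xi\big((\omega_{q,a}-\omega_{q,a'})b_q+\sqrt2\,\omega_q'w_q\big)+o(1).
\]
This has norm at least $c$, since $b_q\perp w_q$. Hence $4\E_\Gamma\|F\|^2\ge\E\|F(\Xi)-F(\Xi')\|^2\ge c\vartheta$. \qed

\section{Proof of Corollary~\ref{cor:K}}\label{app:cor}

Appendix~\ref{app:global} shows that $\Pi_k>0$. It also shows that, outside an event of probability $o(1)$, a run succeeds whenever its maximizers $a(j)$ are distinct. That condition depends only on the start, which proves (a).

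For (b), $\chi<1$ exists because no two $\zeta_j$ point in the same direction. The following estimate is familiar from locality-sensitive hashing \cite{andoni}. Fix $j\ne j'$, and let $Z_a$ and $Z_a'$ be the standardized versions of $\ip{\zeta_j}{g_a}$ and $\ip{\zeta_{j'}}{g_a}$. Choose $u$ with $\Prob(Z_1>u)=(\log K)/K$, so that $u^2\sim2\log K$. If the two maximizers coincide, then either one maximum is at most $u$, or $Z_a+Z_a'>2u$ for some $a$. The probability of this is at most $2/K+Ke^{-u^2/(1+\chi)}$. Summing over pairs gives (b).

In (c), both $B_1$ and $B_0^\top$ act on $E$ as positive multiples of the identity. So all the cosines equal $-1/(k-1)$. Apply Slepian's inequality to the differences $Z_1-Z_a$ and $Z_1'-Z_a'$. It shows that both maximizers equal $1$ with probability at most $1/K^2$. Summing over the common index and over pairs gives (c). \qed

\section{Proof of Theorem~\ref{thm:freeze}}\label{app:freeze}

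In this range $\nu^2\sim d/N\to0$, and $s_0+1/n\lesssim\nu^2/\log^Cd$. Let $S_a$ be the sets of round $0$. Write $N_a=n|S_a|$, and let $X_a,y_a$ be the stacked data of $S_a$. By Lemma~\ref{lem:early}, $S_a$ contains a fraction $1/K+O(s_0)$ of each cluster. Consider the \emph{frozen} recursion
\begin{equation}\label{eq:frozen}
\theta_a^{t+1}=X_a^\top y_a/N_a+H_a\theta_a^t,\qquad H_a=I-X_a^\top X_a/N_a .
\end{equation}
By \eqref{eq:uniform}, $\|H_a\|\lesssim\nu$, and $\|\theta_a^t\|\lesssim\nu$ for $t\ge1$. It suffices to show that along this recursion every machine prefers its first model by a margin $c\nu^2$ for $1\le t\le\log^2d$. After that time the iterates move by a negligible amount, so the recursion coincides with IFCA forever. All estimates below are uniform in $t$ and in the machine.

\paragraph{No cluster prefers any model.} We claim that for $t\ge1$,
\begin{equation}\label{eq:flat}
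\|\theta_a^t\|^2-\|\theta_{a'}^t\|^2=o(\nu^2),\qquad\ip{\theta_j^*}{\theta_a^t-\theta_{a'}^t}=o(\nu^2).
\end{equation}
Let $X_a^\perp$ be the restriction of $X_a$ to the orthogonal complement of $V_*$ and the $u_{a'}$. The first choices depend only on the initial columns, so $X_a^\perp$ is standard Gaussian given those columns. Every machine has $\|M\|\prec1$ on the initial columns. Hence
\[
\theta_a^t=X_a^{\perp\top}(y_a-X_a\mu_{t-1})/N_a+o(\nu),\qquad
H_a\theta_j^*=-X_a^{\perp\top}X_a\theta_j^*/N_a+o(\nu).
\]
Let $r$ and $r'$ be any two of the vectors $y_a$, $y_a-X_a\theta_0$ and $X_a\theta_j^*$. Gaussian concentration gives $\ip{X_a^{\perp\top}r}{X_a^{\perp\top}r'}=d(\ip r{r'}+o(N))$. The ratio $\ip r{r'}/N_a$ has a limit that does not depend on $a$. So $\|\theta_a^t\|^2$ and $\ip{H_a\theta_j^*}{\theta_a^t}$ vary with $a$ by $o(\nu^2)$.

The symmetry argument of \eqref{eq:replace}, applied to $\Eh[I_aMb]$ in round $0$, shows that $\ip{\theta_j^*}{X_a^\top y_a}/N_a$ varies with $a$ by $\tO(s_0)=o(\nu^2)$. With \eqref{eq:frozen}, this proves the second part of \eqref{eq:flat} for $t\ge2$. For $t=1$ it follows from Lemma~\ref{lem:early}.

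\paragraph{Each machine prefers the model it trained.} Fix $i\in S_a\cap S_j^*$. Let $\widetilde\theta_{a'}^t$, $a'\in[K]$, follow the frozen recursion with machine $i$ deleted. This family is independent of the data of machine $i$, and $\widetilde\theta_{a'}^t=\theta_{a'}^t$ for $a'\ne a$. Put $\delta^t=\theta_a^t-\widetilde\theta_a^t$ and $r^t=y_i-X_i\widetilde\theta_a^t$. By independence, $r^t=y_i-X_i\mu_t+o(\sqrt n)$. Subtracting the two recursions gives
\[
\delta^{t+1}=H_a\delta^t+X_i^\top r^t/N_a+O(1/m).
\]
Since $X_iX_i^\top=d(I+o(1))$ and $n=o(d)$, we obtain
\[
\|\delta^t\|\lesssim\sqrt{dn}/N=o(\nu^2),\qquad X_i\delta^t=K\nu^2\big(r^{t-1}+o(\sqrt n)\big).
\]
Therefore, for $t\ge1$,
\[
F_i(\theta_a^t)=F_i(\widetilde\theta_a^t)-2K\nu^2\big(\sigma^2+\ip{\theta_j^*}{\theta_j^*-\mu_{t-1}}+o(1)\big).
\]
The bracket is bounded below by a positive constant. For $t=1$ this is the hypothesis of the theorem, and for $t\ge2$ it holds because $\theta_j^*\ne0$.

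Finally, independence gives, for every $a'$,
\[
F_i(\widetilde\theta_{a'}^t)=F_i(0)-2\ip{\theta_j^*}{\widetilde\theta_{a'}^t}+\|\widetilde\theta_{a'}^t\|^2+\tO(\nu/\sqrt n).
\]
By \eqref{eq:flat} and the bound on $\delta^t$, these values differ by $o(\nu^2)$. So machine $i$ prefers model $a$ by a margin $c\nu^2$, as required. \qed

\end{document}
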